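# Can You Ship on Evals Without Normal Effects or Audits? The Exact Reach of a Distribution-Free Gate

Claude

*Autonomous unpublished manuscript*

## Abstract

A ship/test/kill gate should keep the probability of a wrong decision below $\alpha$ at every eval delta where it skips the A/B test. Schultzberg proved this for bivariate normal effects with known parameters, and argued that a deployed gate can be checked only through randomized audits. We obtain the same pointwise guarantee in finite samples for every effect distribution. We assume normal measurement errors with known variances, and we use online outcomes from only one bounded band of eval deltas. When the effects are in fact normal, the gate ships from within $O(1/\sqrt{\log n})$ of the oracle threshold up to a horizon $(c+o(1))\sqrt{\log n/\log\log n}$, with $c$ explicit. No valid gate improves the first rate, even with every outcome observed, and none improves $c$ with the same data. We also show that the oracle gate can be protected against arbitrary adaptive drift in the true effects without any audits.

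## 1 Introduction

A team that ships a change on an offline eval never learns its online effect. The main theorem of Schultzberg [1, Theorem 4] says when this is safe. If eval and online effects are bivariate normal with known parameters, there are thresholds $s_{\rm lo}<s^*$ beyond which a kill or a ship is wrong with conditional probability at most $\alpha$. The plug-in version in [1] is asymptotic and still needs normal effects. That paper reports a false-ship rate of $0.262$ at $\alpha=0.1$ under a latent mixture, and it names guarantees without normality as its main open problem.

Deployment appears to make this problem harder, because a running gate collects outcomes only between its thresholds. However, eval noise sends an intervention of any true quality into that band with positive probability. We determine how much this accidental randomization can certify.

**Contributions.** First, we give a gate with the pointwise guarantee of [1] for every effect distribution and at all sample sizes simultaneously, using outcomes from the band alone (Theorem 1). Second, at the normal model, we locate the region that any such gate can certify, with matching bounds at both ends and a sharp constant at the far end (Theorem 2). Third, we control the realized errors of the oracle gate under adaptive drift, again without audits (Theorem 3).

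**Relation to prior work.** Pointwise distribution-free inference for a conditional probability is impossible in general [2], and the known eval error is what avoids this obstacle. Conformal selection [3], including its extension to noisy responses [4], controls an average error and uses labels from across the score range. Kiyani et al. [5] control accept and reject errors on arbitrary streams without a noise model, but they query every region with probability bounded below.

Our gate optimizes over a confidence set of mixing distributions. This is the $F$-localization method of Ignatiadis and Wager [6], which has also been applied to selectively reported results [7]. The idea that noise in a running variable acts as randomization is due to Eckles et al. [8], and Rokkanen [9] uses latent-variable structure to extrapolate away from a cutoff. Logarithmic rates in normal deconvolution [10], polynomial extrapolation of analytic functions [11], and moment-matching lower bounds [12] are established tools. To our knowledge, the horizon in Theorem 2, its constant, and the audit-free guarantee in Theorem 3 are new.

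## 2 Eval-Only Decisions from a Gated Log

### 2.1 What the log contains

Intervention $i$ has true eval and online effects $\theta_i=(\tau_{S,i},\tau_{Y,i})$. Fix a bounded interval $B$ of positive length, called the *band*, on which an A/B test is always run.

**Assumption 1 (Normal errors).** The eval delta is $X_i=\tau_{S,i}+\sigma_S\epsilon_i$ and the test result is $Y_i=\tau_{Y,i}+\sigma_Y\epsilon_i'$. The errors are standard normal and independent of each other, of $\theta_i$, and of the past. The constants $\sigma_S,\sigma_Y>0$ are known. The log records every $X_i$, and records $Y_i$ only when $X_i\in B$.

This assumption allows $\theta_i$ to depend on the entire past. Some results also need a stable class.

**Assumption 2 (Stable class).** The $\theta_i$ are i.i.d. from an unknown law $P$ on $\mathbb R^2$.

### 2.2 What the gate must certify

For a law $Q$ of the effects, the sign risk at delta $x$ is
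$$r_Q(x)=Q(\tau_Y\le0\mid X=x)=\frac{\int \mathbf 1\{\tau\le0\}\,\phi((x-u)/\sigma_S)\,Q(du,d\tau)}{\int\phi((x-u)/\sigma_S)\,Q(du,d\tau)}.$$

Fix $\alpha\in(0,1/2)$ and $\delta\in(0,1)$. A gate maps a log of size $n$, possibly at random, to a ship region and a kill region. Call it *valid* if, for every $P$, with probability at least $1-\delta$, we have $r_P\le\alpha$ throughout the ship region and $1-r_P\le\alpha$ throughout the kill region. Averaging over these regions then bounds the false-ship and false-kill rates by $\alpha$.

## 3 The Normal Model as a Benchmark

Our gate does not assume the model of [1]. We use that model only to measure what the gate gives up.

**Assumption 3 (Normal class).** Assumption 2 holds with $P=N(\mu,\Omega)$, $\Omega\succ0$ and $\Omega_{SY}>0$. The band lies in the oracle test region $(s_{\rm lo},s^*)$.

Here $r_P$ is strictly decreasing, with $r_P(s^*)=\alpha$ and $r_P(s_{\rm lo})=1-\alpha$. Write $R^2=\Omega_{SY}^2/(\Omega_{SS}\Omega_{YY})$ and
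$$\kappa=\frac{\Omega_{SS}}{\Omega_{SS}+\sigma_S^2},\qquad \rho=\mathrm{Corr}(\tau_S,\tau_Y\mid X)^2=\frac{(1-\kappa)R^2}{1-\kappa R^2}.$$
For $z\ge1$, let $J(z)=z\sqrt{z^2-1}-\operatorname{arccosh}z$. The ratio $J(z)/z^2$ increases from $0$ to $1$, so it equals $\rho$ at a unique point $z_\rho>1$. Define the *horizon* $x_n$ by
$$z^*=\max\Big\{z_\rho,\frac1{1-\rho}\Big\},\qquad K=\frac{\log n}{\log\log n},\qquad x_n=\sigma_S\,z^*\sqrt{\frac{2(1-\rho)}{\kappa}\,K}.\tag{1}$$

**Running configuration.** The example in [1] has $\kappa=0.8$, $R^2=0.6$ and $\sigma_S=1$pp. This gives $\rho=3/13$, $z^*\approx1.36$ and $x_n\approx1.88\sqrt K$ pp.

## 4 From a Gated Log to a Shipping Rule

Let $\mathcal E_n$ consist of the observable events
$$\{X\le x\},\qquad\{X\in B,\ X\le x\},\qquad\{X\in B,\ X\le x,\ Y\le y\},\tag{2}$$
with $x,y\in n^{-1}\mathbb Z\cap[-n,n]$. Let $\hat P_n(E)$ be the frequency of $E$ in the log, and let $Q(E)$ be its probability when the effects have law $Q$. Put
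$$\mathcal Q_n=\Big\{Q:\ \max_{E\in\mathcal E_n}|Q(E)-\hat P_n(E)|\le e_n\Big\},\qquad e_n=\sqrt{\frac{\log(60n^6/\delta)}{2n}}.$$
The gate ships on $\mathcal S_n$, kills on $\mathcal K_n$, and tests elsewhere, where
$$\mathcal S_n=\Big\{x\notin B:\sup_{Q\in\mathcal Q_n}r_Q(x)\le\alpha\Big\},\qquad \mathcal K_n=\Big\{x\notin B:\inf_{Q\in\mathcal Q_n}r_Q(x)\ge1-\alpha\Big\}.$$
If $\mathcal Q_n$ is empty, it tests everything. After clearing the denominator of $r_Q$, each decision is a linear program over measures.

**Theorem 1 (Distribution-free gate validity).** *Suppose Assumption 1 holds.*

*(i) Let $\bar P_n$ be the average over $i\le n$ of the conditional laws of $\theta_i$ given the past. With probability at least $1-\delta$, simultaneously for all $n$,*
$$r_{\bar P_n}\le\alpha\ \text{ on }\mathcal S_n,\qquad 1-r_{\bar P_n}\le\alpha\ \text{ on }\mathcal K_n.$$
*Under Assumption 2 we have $\bar P_n=P$, so the gate is valid.*

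*(ii) Under Assumption 2, almost surely, every compact set outside $B$ on which $r_P<\alpha$ is eventually contained in $\mathcal S_n$. The same holds for $\mathcal K_n$ and compact sets on which $P(\tau_Y\ge0\mid X=x)<\alpha$.*

*Proof.* See Appendix B.2.

Theorem 1 needs no moment, monotonicity or smoothness condition on $P$. It covers latent mixtures and nonlinear links between the two effects.

## 5 How Far the Rule Reaches

Our main result locates both ends of the region that can be certified.

**Theorem 2 (The certifiable region).** *Suppose Assumptions 1 and 3 hold, and fix $\eta\in(0,1)$. There are constants $0<c<C$ with the following properties.*

*(i) Almost surely, for all large $n$,*
$$\Big[s^*+\frac{C}{\sqrt{\log n}},\ (1-\eta)x_n\Big]\subseteq\mathcal S_n\subseteq[s^*,\infty).$$

*(ii) With probability at least $1-\delta-o(1)$, any valid gate ships at no point of $[(1+\eta)x_n,\infty)$.*

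*(iii) With probability at least $1-\delta-o(1)$, any valid gate ships at no point of $(-\infty,s^*+c/\sqrt{\log n}\,]$. This holds even if the gate observes every $Y_i$.*

*The mirror statements hold for kills, with $s_{\rm lo}$ and $-x_n$.*

*Proof.* See Appendices B.3–B.5.

The probability that $X$ exceeds the horizon is $e^{-\Theta(K)}$, which is much smaller than $1/\sqrt{\log n}$. The gate therefore forgoes a fraction $\Theta(1/\sqrt{\log n})$ of the oracle's ships. By (iii), no amount of auditing improves this order. The cost of having no audits is the finite horizon in (ii).

The horizon has a simple source. At each value of the online effect, the band reveals about $K$ moments of a tilted law of the eval effect. These moments can bound the harmful mass from above, which gives $z_\rho$. They can also bound the beneficial mass from below, which gives $1/(1-\rho)$. Beyond both values, most of the beneficial mass can be made harmful while all of these moments stay fixed.

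## 6 Drift after Deployment

Under drift, Theorem 1 describes the average class so far. The next result controls the decisions actually made.

Take a reference law $P$ and disjoint Borel sets $S_1,\dots,S_m$ outside $B$, each of positive probability and each marked ship or kill. Require $P(\tau_Y\le0\mid X\in S_l)<\alpha$ for a ship set and $P(\tau_Y\ge0\mid X\in S_l)<\alpha$ for a kill set. The gate acts on these sets and tests elsewhere, until it *reverts* to testing everything. The oracle gate of [1] qualifies, with any finite partition of its ship and kill regions into nondegenerate intervals.

**Theorem 3 (Drift control without audits).** *There are a nonrandomized reversion rule, based only on the log, and a constant $C$, not depending on $\delta$, such that the following hold.*

*(i) Under Assumption 1 alone, with probability at least $1-\delta$, for all $n$ and $l$,*
$$\#\{\text{wrong eval-only decisions in }S_l\text{ by time }n\}\le\alpha\,\#\{\text{eval-only decisions in }S_l\text{ by time }n\}+C\log\frac{em}{\delta}.$$

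*(ii) If the effects are i.i.d. from $P$, then with probability at least $1-\delta$ the gate never reverts.*

*Proof.* See Appendix B.6.

This is consistent with the blindness result of [1, Proposition A.8(ii)]. The alternative constructed there changes the conditional law of $\tau_Y$ on the ship region only. No law of true effects can do that under normal eval error, because $r_Q$ is real-analytic.

**Limits of the guarantees.** The error model is essential. With bounded eval errors, for example, interventions with a large true eval effect would never enter the band. We also assume common error variances and normal A/B errors, which the oracle theorem of [1] does not need because it uses no data. Finally, the results are not a practical replacement for audits. The rates are slow, the constant in Theorem 3 can be very large, and we report no simulations.

## 7 Discussion and Conclusion

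The pointwise guarantee of the oracle gate survives without normal effects, known parameters, or outcomes from the ship and kill regions. At the normal model, the price is a logarithmically thin margin at the threshold and the horizon (1). We have not determined the best constant in that margin. Unequal error variances and approximately normal eval errors also remain open.

## Appendix A. Additional Formal Results

Write $U=\tau_S$, $\tau=\tau_Y$ and $h(\tau)=\mathbf 1\{\tau\le0\}$. Let $Z$ be standard normal. We shift and rescale the eval so that $B$ is centered at $0$ and $\sigma_S=1$. The shift of $x_n$ is absorbed by $\eta$. Constants $c,C>0$ may change from line to line.

Under $Q$, the law of the effects given $X=x$ is $e^{xu-u^2/2}\,dQ/\Lambda_Q(x)$, where $\Lambda_Q(x)=\int e^{xu-u^2/2}\,dQ$. Let $d(Q,P)$ be the supremum of $|Q(E)-P(E)|$ over the events (2) with arbitrary real $x,y$. Put $\|\psi\|=\sup_{\mathbb R}|\psi|+\int_{\mathbb R}|\psi'|$.

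### A.1 Removing noise and leaving the band

We use Beurling's majorant [13]. There is a real entire function $\psi_1$ of exponential type $1$ with $\|\psi_1\|<\infty$, $\psi_1\ge h$, $\psi_1(0)=1$, $\psi_1-h\to0$ at $\pm\infty$, and $\int(\psi_1-h)=\pi$. Hence $\psi_\omega(\tau)=\psi_1(\omega\tau)$ has type $\omega$ and converges to $h$ boundedly and pointwise as $\omega\to\infty$.

**Lemma A.1.** *Let $\psi$ be real entire of exponential type at most $\omega$, with $\|\psi\|<\infty$. There is a function $g$ with $\mathbb E\,g(\tau+\sigma_YZ)=\psi(\tau)$ and $\|g\|\le e^{\sigma_Y^2\omega^2/2}\|\psi\|$.*

**Lemma A.2.** *Let $\psi$ be as above with $\|\psi\|\le1$, and let $\varepsilon=e^{\sigma_Y^2\omega^2/2}d(Q,P)$. For $k\ge1$, $j\le k$ and $|x|\le L$,*
$$\frac1{j!}\Big|\int u^je^{-u^2/2}\psi(\tau)\,d(Q-P)\Big|\le C^k\big(\varepsilon+k!^{-1/2}\big),$$
$$\Big|\int e^{xu-u^2/2}\psi(\tau)\,d(Q-P)\Big|\le C_L^k\big(\varepsilon+k!^{-1/2}\big).$$
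*In particular, the last integral is at most $\varepsilon^{1-o(1)}$ as $\varepsilon\to0$, uniformly in $|x|\le L$.*

Call a quantity *negligible* if it is $O(e^{-CK})$ for every fixed $C$.

**Lemma A.3.** *Suppose Assumption 3 holds and $d(Q,P)\le n^{-1/2+o(1)}$. Fix $C_0,\eta_0,\varsigma>0$. The following integrals are negligible, uniformly in $Q$, $q$, $t$ and $F$.*

*(i) $\int q(u)e^{-u^2/2}\,\Phi((t-\tau)/\varsigma)\,d(Q-P)$, where $t\in\mathbb R$ and $q$ is a polynomial of degree at most $(1-\eta_0)K$ with $|q(z)|\le e^{C_0K+|z|^2/8}$ on $\mathbb C$.*

*(ii) $\int F(u)\,d(Q-P)$, where $F$ is entire and $|F(u+iy)|\le e^{C_0K+C_0y^2-u^2/C_0}$.*

### A.2 Hermite functions and the critical value

Let $H_j$ be the orthonormal polynomials for the weight $e^{-y^2}$, and let $\varphi_j(y)=H_j(y)e^{-y^2/2}$. Put
$$I_k(y)=\int_0^{|y|}\sqrt{(t^2-2k)_+}\,dt.$$
For $k\ge1$ and $|y|\ge\sqrt{2k}$, this equals $kJ(|y|/\sqrt{2k})$.

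**Lemma A.4.** *(i) For $j\le k$, $|\varphi_j(y)|\le C(k+1)^{1/4}e^{-I_k(y)}$. Also $I_k(y)\ge y^2/4$ for $|y|\ge4\sqrt k$.*

*(ii) $|H_j(z)|\le e^{j+2|z|\sqrt j}$ on $\mathbb C$.*

*(iii) $j^{-1}\log|\varphi_j(z\sqrt{2j})|\to-J(z)$, locally uniformly in $z>1$.*

**Lemma A.5.** *Write $z[s]=z(1-\rho+\rho s)$.*

*(i) If $1<z<z^*$, some $s\in(0,1]$ has $z[s]>1$ and $J(z[s])<\rho s^2z^2$.*

*(ii) If $z_1>z^*$, there is $c>0$ with $J(z[s])\ge(\rho s^2+c)z^2$ for all $z\ge z_1$ and $s\in[0,1]$.*

*Proofs.* See Appendix B.1.

## Appendix B. Proofs

We prove the claims for ships. For kills, reflect both effects and bound the probability of $\tau\ge0$. Reflection changes $d$ by at most a constant factor. One further adjustment is noted in B.5.

### B.1 Proofs of Lemmas A.1–A.5

*Lemma A.1.* Bernstein's inequality [14, Ch. 11] says that $\|f'\|_p\le\omega\|f\|_p$ for $f$ of type $\omega$ and $p\in\{1,\infty\}$. Hence
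$$g=\sum_{j\ge0}\frac{(-\sigma_Y^2/2)^j}{j!}\,\psi^{(2j)}$$
obeys the stated bound. Taylor expansion gives $\mathbb E\,g(\tau+\sigma_YZ)=\sum_l(\sigma_Y^2/2)^lg^{(2l)}(\tau)/l!$. The resulting double series converges absolutely and sums to $\psi(\tau)$. $\square$

*Lemma A.2.* Let $f(x)=\int\phi(x-u)\psi(\tau)\,d(Q-P)$, and let $F$ be its primitive vanishing at the left end of $B$. For $x\in B$, $F(x)$ is the difference between the $Q$ and $P$ expectations of $\mathbf 1\{X\in B,X\le x\}g(Y)$. Since $g(Y)=g(\infty)-\int g'(y)\mathbf 1\{Y\le y\}\,dy$, we get $|F|\le\varepsilon$ on $B$.

Fourier inversion gives $\sup|f^{(j)}|\le C^{j+1}\sqrt{j!}$. So the Taylor polynomial of $F$ of degree $k+1$ at $0$ is bounded on $B$ by $\varepsilon+C^kk!^{-1/2}$. A polynomial of that degree bounded by $1$ on $B$ has coefficients at most $C^k$, as one sees by expanding it in Chebyshev polynomials. Therefore
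$$|f^{(j)}(0)|/j!\le C^k(\varepsilon+k!^{-1/2}),\qquad j\le k.$$
Now $\int e^{xu-u^2/2}\psi\,d(Q-P)=\sqrt{2\pi}\,e^{x^2/2}f(x)$. Comparing Taylor coefficients gives the first bound, and Taylor's theorem for $f$ gives the second. For the last claim, take the least $k$ with $k!\ge\varepsilon^{-2}$, which is $o(\log(1/\varepsilon))$. $\square$

*Lemma A.3.* Note that $K\log K\sim\log n$.

(i) Let $\chi(\tau)=\Phi((t-\tau)/\varsigma)$ and $\omega^2=K\sqrt{\log K}$. Let $V$ be the de la Vallée Poussin kernel whose Fourier transform is $1$ on $[-\omega/2,\omega/2]$ and $0$ outside $[-\omega,\omega]$. It has $\int|V|\le3$, so $\psi=\chi*V$ has type at most $\omega$ and $\|\psi\|\le6$. Fourier inversion gives $\sup|\chi-\psi|\le Ce^{-\varsigma^2\omega^2/8}$. Since $|q(u)|e^{-u^2/2}\le e^{C_0K}$, replacing $\chi$ by $\psi$ has a negligible effect.

Cauchy's estimate on the circle of radius $2\sqrt j$ bounds the $j$th coefficient of $q$ by $e^{C_0K}/\sqrt{j!}$. Apply Lemma A.2 with $k=\lceil K\rceil$ and $\varepsilon\le n^{-1/2+o(1)}=K^{-(1/2-o(1))K}$. The integral is at most
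$$e^{O(K)}K^{-(1/2-o(1))K}\sum_{j\le(1-\eta_0)K}\sqrt{j!}\le K^{-(\eta_0/2-o(1))K}.$$

(ii) Shifting the contour gives $|\hat F(w)|\le Ce^{C_0K-w^2/(4C_0)}$. Truncate at $|X|\le\log n$ and integrate by parts. This shows that the characteristic functions of $X$ under $Q$ and $P$ differ at $w$ by at most $(1+|w|)n^{-1/2+o(1)}$. Those of $U$ differ by $e^{w^2/2}$ times as much, and always by at most $2$. Split the Fourier integral at $w^2=\frac12\log n$. The result is at most $e^{C_0K}n^{-c}$, which is negligible. $\square$

*Lemma A.4.* For $|y|\le\sqrt{2j}$, use $|\varphi_j|\le\pi^{-1/4}$ [15]. Otherwise, by symmetry, let $y=\sqrt{2j}\cosh t$ with $j\ge1$. The generating function is
$$e^{2yw-w^2}=\pi^{1/4}\sum_j H_j(y)\,(\sqrt2\,w)^j/\sqrt{j!}.$$
On the circle $|w|=\sqrt{j/2}\,e^{-t}$ we have $y\ge2|w|$, so its modulus is largest at positive real $w$. Cauchy's estimate and Stirling's formula give
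$$|\varphi_j(y)|\le Cj^{1/4}e^{-j(\sinh t\cosh t-t)}=Cj^{1/4}e^{-I_j(y)}.$$
The case $j=0$ is immediate, and $I_j\ge I_k$ for $j\le k$. The second claim in (i) follows from $J(z)\ge z^2/2$ for $z\ge2\sqrt2$. Part (ii) is Cauchy's estimate on $|w|=\sqrt j$. Part (iii) is the logarithmic form of the Plancherel–Rotach asymptotics [16, Theorem 8.22.9(b)]. $\square$

*Lemma A.5.* With $z=\cosh t$, the ratio $J(z)/z^2=\tanh t-t/\cosh^2t$ has derivative $2t\sinh t/\cosh^3t>0$ in $t$. Also $J'=2\sqrt{z^2-1}$, and the inequality $2JJ''\le(J')^2$ reduces to $\tanh t\le t$. So $\sqrt J$ is concave on $[1,\infty)$.

(i) If $z<z_\rho$, take $s=1$. Otherwise $z<1/(1-\rho)$, so $z[s_0]=1$ for some $s_0\in(0,1)$. Since $J(1)=0$, any $s$ slightly above $s_0$ works.

(ii) The function $s\mapsto\sqrt{J(z_1[s])}-\sqrt\rho\,sz_1$ is concave and is positive at $s=0$ and $s=1$. This proves the claim at $z_1$. Monotonicity of $J(z)/z^2$ extends it to $z\ge z_1$. $\square$

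### B.2 Proof of Theorem 1

(i) There are at most $15n^4$ events in $\mathcal E_n$. For each one, the Azuma–Hoeffding inequality gives
$$\mathbb P\big(|\hat P_n(E)-\bar P_n(E)|>e_n\big)\le2e^{-2ne_n^2}.$$
So $\mathbb P(\bar P_n\notin\mathcal Q_n)\le\delta/(2n^2)$, and these bounds sum to less than $\delta$. When $\bar P_n\in\mathcal Q_n$, the claim follows from the definitions of the two regions.

(ii) By Borel–Cantelli, almost surely $P\in\mathcal Q_n$ for all large $n$. The densities of $X$ and $Y$ are bounded. Sandwiching the events (2) between grid events therefore gives
$$\sup_{Q\in\mathcal Q_n}d(Q,P)\le2e_n+C/n+C\,P\big(\max(|X|,|Y|)\ge n\big)\to0.\tag{3}$$
Apply Lemma A.2 to a multiple of $\psi_\omega$ and to the constant $1$. Uniformly over $Q\in\mathcal Q_n$ and $x$ in a compact set,
$$r_Q(x)\le\mathbb E_Q[\psi_\omega(\tau)\mid X=x]=\mathbb E_P[\psi_\omega(\tau)\mid X=x]+o(1).\tag{4}$$
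As $\omega\to\infty$, the last expectation tends to $r_P(x)$ uniformly on compact sets, by dominated convergence. Since $r_P$ is continuous, the claim follows. $\square$

### B.3 Proof of Theorem 2(i)

Work on the almost sure event used for (3). For large $n$ we have $P\in\mathcal Q_n$, which gives $\mathcal S_n\subseteq[s^*,\infty)$. Every $Q\in\mathcal Q_n$ satisfies $d(Q,P)\le n^{-1/2+o(1)}$, and all estimates below are uniform over such $Q$.

*Notation.* Let $\xi=\tau\,\Omega_{SS}/\Omega_{SY}$. Under $P$, $\xi\mid U=u\sim N(u+c_0,1/\beta)$ for constants $c_0$ and $\beta>0$. Put $\lambda=\beta+1/\kappa$. Then $\rho=\beta/\lambda$ and $\kappa x_n=z^*\sqrt{2K/\lambda}$. Define
$$W(u,t)=\frac{u^2}{2\kappa}+\frac\beta2(u-t)^2=\frac\lambda2(u-\rho t)^2+W_0(t),\qquad W_0(t)=\frac{\rho t^2}{2\kappa}.$$
The densities $f_U$ of $U$ and $f$ of $(U,\xi)$ under $P$ satisfy
$$f_U(u)e^{-u^2/2}=e^{-u^2/(2\kappa)+O(1+|u|)},\qquad f(u,\xi)e^{-u^2/2}=e^{-W(u,\xi)+O(1+|u|+|\xi|)}.\tag{5}$$
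Also $\Lambda_P(x)=Ce^{\kappa x^2/2+c_1x}$ for some real $c_1$.

*Step 1: bounded deltas.* Take $\omega^2=\log n/(2\sigma_Y^2)$. By Lemma A.2, the error in (4) is at most $n^{-1/4+o(1)}$. The conditional density of $\tau$ is bounded and $\int(\psi_\omega-h)=\pi/\omega$. Hence
$$r_Q(x)\le r_P(x)+C/\sqrt{\log n}$$
on any fixed compact set. Since $r_P$ decreases and $r_P'(s^*)<0$, the gate eventually ships on $[s^*+C/\sqrt{\log n},L_1]$ for every fixed $L_1$.

It remains to treat $L_1\le x\le(1-\eta)x_n$, with $L_1$ a large constant. Put $a=\kappa x$.

*Step 2: localization.* Lemma A.3(ii), applied to $F(u)=\phi(x-u)$, gives $\Lambda_Q=(1+o(1))\Lambda_P$ uniformly on $|x|\le2x_n$. Thus
$$\mathbb E_Q[e^{\pm(U-a)}\mid X=x]=e^{\mp a}\Lambda_Q(x\pm1)/\Lambda_Q(x)\le C.$$
By Markov's inequality we can fix $L$ with
$$Q(|U-a|>L\mid X=x)\le\alpha/2.\tag{6}$$

*Step 3: a nonnegative certificate.* Fix $z$ with $\max\{1,(1-\eta)z^*\}<z<z^*$, and take $s$ from Lemma A.5(i). Put
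$$\Gamma=\rho s^2z^2-J(z[s])>0,\qquad j=\Big\lfloor\frac{\lambda a^2}{4z^2}\Big\rfloor,\qquad t=(1-s)a.$$
Then $2j+1\le(1-\eta_0)K$ for a fixed $\eta_0>0$ and large $n$. Below, $o(j)$ refers to $x\to\infty$ and is uniform in large $n$.

Let $y=\sqrt{\lambda/2}\,(u-\rho t)$ and $G(u)=H_j(y)$, so that
$$G(u)^2=\varphi_j(y)^2\,e^{W(u,t)-W_0(t)}.\tag{7}$$
For a small constant $\varsigma>0$, define
$$T(u,\xi)=G(u)^2e^{-u^2/2}\Big\{(u-t)\,\Phi\Big(\frac{t-\xi}{\varsigma}\Big)+\mathbb E(t-u+\varsigma Z)_+\Big\}.$$
The factor in braces equals
$$(u-t)_+\Phi\Big(\frac{t-\xi}{\varsigma}\Big)+(t-u)_+\Phi\Big(\frac{\xi-t}{\varsigma}\Big)+\mathbb E(\varsigma Z-|u-t|)_+,$$
so $T\ge0$. By normal tail bounds, the conditional mean of this factor under $P$, given $U=u$, is at most
$$\exp\Big\{C(1+|u-t|)-\frac{(u-t)^2}{2(1/\beta+\varsigma^2)}\Big\}.$$
Combining this with (5) and (7) gives
$$\mathbb E_PT\le e^{-W_0(t)}\int\varphi_j(y)^2\exp\big\{C\varsigma^2(y^2+j)+C(1+|y|+\sqrt j)\big\}\,dy,$$
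where $C$ does not depend on $\varsigma\le1$. Split the integral at $|y|=4\sqrt j$ and use Lemma A.4(i). It is at most $e^{C\varsigma^2j+o(j)}$ for small $\varsigma$. Fix $\varsigma$ so small that $\mathbb E_PT\le e^{-W_0(t)+\Gamma j}$ for large $x$.

The two terms in the definition of $T$ satisfy parts (i) and (ii) of Lemma A.3, respectively. This follows from Lemma A.4(ii), because $j=O(K)$ and $t=O(\sqrt K)$. For the second term, note also that $u\mapsto\mathbb E(t-u+\varsigma Z)_+$ is a Gaussian convolution. It extends to an entire function bounded at $u+iv$ by $e^{v^2/(2\varsigma^2)}(|u|+t+\varsigma)$. Since $W_0(t)=O(K)$, we conclude that
$$\mathbb E_QT\le2e^{-W_0(t)+\Gamma j}.\tag{8}$$

*Step 4: the harmful mass.* Let $A=\{\xi\le0,\ |u-a|\le L\}$. On $A$, the factor in braces is at least $(sa-L)/2\ge1$ for large $x$. Also $y/\sqrt{2j}\to z[s]>1$ there, and $\frac\beta2(a-t)^2=2j\rho s^2z^2+o(j)$. Lemma A.4(iii) and (7) give, on $A$,
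$$G(u)^2\ge\exp\Big\{2\Gamma j+\frac{a^2}{2\kappa}-W_0(t)-o(j)\Big\}.$$
Since $T\ge0$ everywhere, (8) yields
$$\int_Ae^{-u^2/2}\,dQ\le e^{-a^2/(2\kappa)-\Gamma j+o(j)}.$$
On $A$ we have $e^{xu}\le e^{a^2/\kappa+o(j)}$, while $\Lambda_Q(x)=e^{a^2/(2\kappa)+o(j)}$. So $Q(A\mid X=x)\le e^{-\Gamma j+o(j)}\le\alpha/2$ once $L_1$ is large. Together with (6), this gives $r_Q(x)\le\alpha$. $\square$

### B.4 Proof of Theorem 2(ii)

We construct a law $Q$, depending on $n$, that is indistinguishable from $P$ and has $r_Q>1/2$ on $[(1+\eta)x_n,\infty)$. Keep the notation of (5). Set
$$k=\lfloor(1+\eta/2)K\rfloor,\qquad a_0=(1+\eta/2)\kappa x_n.$$
For $a\ge a_0$ we have $z:=a\sqrt{\lambda/(2k)}\ge z^*\sqrt{1+\eta/2}>z^*$, and $\sqrt k=O(a)$.

*Step 1: hiding a point mass.* For $a\ge a_0$ and $0\le t\le a$, put $y=\sqrt\lambda(u-\rho t)$ and $y_a=\sqrt\lambda(a-\rho t)$. Define $c_{a,t}$ by
$$c_{a,t}(u)\,e^{-u^2/2}=\sqrt\lambda\,e^{-a^2/2}e^{-y^2}\sum_{j\le k}H_j(y_a)H_j(y).$$
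By orthonormality, every polynomial $q$ of degree at most $k$ satisfies
$$\int q(u)e^{-u^2/2}\big(\delta_a(du)-c_{a,t}(u)\,du\big)=0.\tag{9}$$
We have $y^2/2=W(u,t)-W_0(t)$ and $y_a^2/2=W(a,t)-W_0(t)$. Lemma A.4(i) and (5) therefore give
$$f_U(a)\,|c_{a,t}(u)|\,e^{-u^2/2}\le\exp\Big\{\frac\beta2(a-t)^2-I_k(y_a)+O(a)\Big\}\,e^{-W(u,t)-I_k(y)}.$$
Write $t=(1-s)a$. By Lemma A.5(ii),
$$\frac\beta2(a-t)^2-I_k(y_a)=k\{\rho s^2z^2-J(z[s])\}\le-ca^2.$$

Fix a constant $D'$. For $|\xi-t|\le D'$, (5) gives $e^{-W(u,t)}\le f(u,\xi)e^{-u^2/2}e^{C(|y|+a)}$. Also $C|y|-I_k(y)\le C'\sqrt k$ by Lemma A.4(i). Hence, for large $n$,
$$f_U(a)\,|c_{a,t}(u)|\le e^{-ca^2}f(u,\xi)\qquad\text{for all }u\text{ and }|\xi-t|\le D'.\tag{10}$$

*Step 2: moving mass in short steps.* Choose $D$ with $P(|\xi-U|\le D)\ge3/4$, and take $D'=2D+1$. For $a\ge a_0$, let $N=\lceil a\rceil$ and $t_i=ia/N$. Define measures on the $\xi$-axis, depending on $a$, as follows.

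- $\nu_N$ is the conditional law of $\xi$ given $U=a$, restricted to $[a-D,a+D]$.
- For $1\le i<N$, $\nu_i$ is the translate of $\nu_N$ by $t_i-a$.
- $\nu_0$ is the translate of $\nu_N$ by $-a-D$, so it is supported on $[-2D,0]$.

These measures have equal mass, at least $3/4$, and uniformly bounded densities. Both $\nu_{i-1}$ and $\nu_i$ are supported within $D'$ of $t_i$. Put
$$\Delta=\int_{a_0}^\infty f_U(a)\sum_{i=1}^N\big(\delta_a-c_{a,t_i}(u)\,du\big)\otimes(\nu_{i-1}-\nu_i)\,da,\qquad Q=P+\tfrac9{10}\Delta.$$
The point-mass terms telescope. So $\Delta=\Delta_0-\Delta_1-\Delta_2$, where
$$\Delta_0=\int_{a_0}^\infty f_U(a)\,\delta_a\otimes\nu_0\,da,\qquad \Delta_1=\int_{a_0}^\infty f_U(a)\,\delta_a\otimes\nu_N\,da\le P,$$
and, by (10),
$$|\Delta_2|\le\Big(\int_{a_0}^\infty Cae^{-ca^2}\,da\Big)P=o(1)\,P.$$
Thus $Q\ge\frac9{10}\Delta_0\ge0$ for large $n$. Each $\nu_{i-1}-\nu_i$ has total mass zero, so $Q$ is a probability law with the same $U$-marginal as $P$. Uniformly over $x\ge(1+\eta)x_n$,
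$$r_Q(x)\ge\tfrac9{10}\cdot\tfrac34\,P(U\ge a_0\mid X=x)=\tfrac{27}{40}-o(1)>\alpha.\tag{11}$$

*Step 3: indistinguishability.* The law of $X$ is the same under $P$ and $Q$. For $x\in B$, let $p(x,y)$ be the density of $(X,Y)$ under $P$, and let $\phi_Y$ be the $N(0,\sigma_Y^2)$ density. By (9), the density under $Q$ differs from $p$ by
$$\tfrac9{10}\,\phi(x)\int\Big(e^{xu}-\sum_{j\le k}\frac{(xu)^j}{j!}\Big)e^{-u^2/2}\phi_Y(y-\tau)\,d\Delta.$$
Since $B$ is bounded, Taylor's theorem bounds the absolute value of the bracket by $C^kk!^{-1/2}e^{u^2/4}$. We also have $|\Delta|\le\Delta_0+2P$, and we bound the two contributions separately.

Under $\Delta_0$ the variable $\tau$ lies in a fixed bounded set, while $\mathrm{Var}_P(Y\mid X)>\sigma_Y^2$. So $\int\phi_Y(y-\tau)\,d\Delta_0\le Cp(x,y)$ for $x\in B$. For the other term, Cauchy–Schwarz gives
$$\Big(\int e^{-u^2/4}\phi_Y(y-\tau)\,dP\Big)^2\le C\,p(x,y)\int e^{-xu}\phi_Y(y-\tau)\,dP,$$
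and the last integral is integrable over $B\times\mathbb R$.

The $\chi^2$ divergence between the two laws of one log entry is therefore at most $C^k/k!=n^{-1-\eta/2+o(1)}$. So the laws of the whole log are at total variation distance $o(1)$.

By (11), under $Q$ a valid gate ships nowhere in $[(1+\eta)x_n,\infty)$ with probability at least $1-\delta$. Under $P$ this probability is at least $1-\delta-o(1)$. $\square$

### B.5 Proof of Theorem 2(iii)

Let $Q$ have the same $U$-marginal as $P$. Given $U$, let it place $\tau$ on the lattice $\ell\mathbb Z$, with weights proportional to the conditional normal density under $P$.

By Poisson summation, a normal density $f_0$ with variance $w$ and any mean satisfies $\ell\sum_jf_0(j\ell)=1+O(e^{-2\pi^2w/\ell^2})$ for small $\ell$. Apply this to the conditional density of $\tau$ given $U$, and to that of $\tau$ given $(U,Y)$. With $\ell=c_2/\sqrt{\log n}$ and $c_2$ small, the likelihood ratio of $(X,Y)$ under $Q$ and $P$ is $1+O(1/n)$ uniformly. The $\chi^2$ divergence is $O(n^{-2})$, so even the fully observed logs are at total variation distance $o(1)$.

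Let $f_x$ be the density of $\tau$ given $X=x$ under $P$. The trapezoidal rule gives, uniformly in $x$,
$$r_Q(x)=(1+O(1/n))\,\ell\sum_{j\le0}f_x(j\ell)=r_P(x)+\tfrac\ell2f_x(0)+O(\ell^2).$$
The function $r_P$ is decreasing and Lipschitz, and $f_x(0)$ is bounded below near $s^*$. Hence $r_Q(x)>\alpha$ for all $x\le s^*+c/\sqrt{\log n}$, if $c$ is small and $n$ is large. We conclude as in B.4.

For kills, shift the lattice to the right by $\ell^2$, so that its central atom is a positive effect. This changes only the $O(\ell^2)$ term. $\square$

### B.6 Proof of Theorem 3

First, the functions $u\mapsto\int_Ba(x)\phi(x-u)\,dx$, with $a$ bounded and measurable, are dense in $C_0(\mathbb R)$. Indeed, suppose a finite signed measure $\nu$ annihilates them. Then $\nu*\phi$ vanishes on $B$, and hence everywhere by analyticity, so $\nu=0$.

Fix a ship set $S$, and let $C_\psi=\sup\psi_1$. Since $P(\tau\le0\mid X\in S)<\alpha$, we can choose $\omega$ and $L$ large and $\varepsilon>0$ small with
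$$\mathbb E_P\big[\mathbf 1_S(X)(\psi_\omega(\tau)-\alpha)\big]+P(|X|>L)+2\varepsilon(C_\psi+1)\le0.$$
The function $u\mapsto\mathbb P(u+Z\in S\cap[-L,L])$ lies in $C_0(\mathbb R)$. Choose $a$ so that $\int_Ba(x)\phi(x-u)\,dx$ approximates it uniformly within $\varepsilon$. With $g$ from Lemma A.1 for $\psi_\omega$, define the observable statistic
$$D_i=a(X_i)\mathbf 1_B(X_i)\,g(Y_i)+\mathbf 1\{|X_i|>L\}-\alpha\mathbf 1_S(X_i)+\varepsilon(C_\psi+1).$$
It is bounded by some $M\ge1$. Put $E_i=\mathbf 1_S(X_i)(h(\tau_i)-\alpha)$. Independence of the two errors and $\psi_\omega\ge h$ give
$$\mathbb E[E_i-D_i\mid\theta_i,\text{past}]\le-\varepsilon\quad\text{for every }\theta_i,\qquad \mathbb E_PD_i\le-\varepsilon.$$

Suppose some increments are bounded by $2M$ and have conditional means at most $-\varepsilon$. By Hoeffding's lemma, the exponential of $\varepsilon/(2M^2)$ times their partial sum is a supermartingale. By Ville's inequality, that partial sum ever reaches
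$$b=\frac{2M^2}{\varepsilon}\log\frac m\delta$$
with probability at most $\delta/m$.

Build such a statistic for each set $S_l$. Revert immediately after the first time any sum $\sum_{i\le n}D_i$ reaches its level $b$. Under $P$, the bound above applies to the increments $D_i$, and a union bound proves (ii).

For arbitrary effects, it applies to $E_i-D_i$. So with probability at least $1-\delta$, for every set and at all times up to reversion,
$$\sum_{i\le n}E_i\le b+\sum_{i\le n}D_i\le2b+M.$$
No eval-only decisions are made after reversion, which proves (i). $\square$
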